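# Community Detection Based on $r$ Eigenvectors: Sharp Thresholds in Gaussian Block Models with Many Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods replace a network by a few eigenvectors of its adjacency matrix. We determine how many eigenvectors are needed in the block model with Gaussian weights, $n$ nodes and $K$ equal communities, where $K\to\infty$ and $K=o(n)$. Let $\gamma\ne1$ be a fixed signal strength, scaled so that eigenvalues leave the bulk at $\gamma=1$. The critical number is $r_*=\log K/\log\gamma$ for $\gamma>1$, and $r_*=n\log K/(K\kappa_\gamma)$ for $\gamma<1$, with an explicit constant $\kappa_\gamma$. Given all eigenvalues and $(1-\varepsilon)r_*$ leading eigenvectors, no estimator labels a nonvanishing fraction of the nodes correctly. Given $(1+\varepsilon)r_*$ leading eigenvectors, row normalization followed by exact $k$-means labels almost all nodes correctly. In particular, for $\gamma<1$ the customary $K$ eigenvectors become sufficient when $K$ passes $\sqrt{n\log n/(2\kappa_\gamma)}$. For $\gamma<1$ and finitely many known degree parameters, we also identify which nodes can be recovered. The main tool is an asymptotic formula for the joint likelihood of any $o(n)$ eigenvectors under a subcritical signal of rank $o(n)$.

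*Keywords:* community detection, spectral clustering, degree corrected block model, Kesten–Stigum threshold, all-or-nothing transition, spherical integral.

## 1. Introduction

Community detection seeks to divide the nodes of a network into groups with similar patterns of connection. Spectral clustering does so in two stages. It first keeps a few eigenvectors of a matrix built from the network, and then clusters their rows. Many versions of the second stage are in use, including row normalization [19] and ratios of eigenvectors [13]. The first stage varies much less: for $K$ communities, one keeps about $K$ eigenvectors.

The existing theory shows that these eigenvectors are close to their population counterparts when the signal is strong, either in Frobenius norm [14, 23] or row by row [1, 18]. Liu, Hou, Yao, Bai, Hu and Zheng [15] studied $L_\infty$ convergence in degree corrected block models with real-valued weights and multiple eigenvalues. They derived from it a row-normalized algorithm called SCDRE. Their analysis is for fixed $K$, and they left open the case in which $K$ changes with $n$.

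When $K$ grows, it is no longer clear that $K$ is the right number of eigenvectors. Perturbation bounds cannot decide this. They do not show that the discarded eigenvectors were needed, nor that a better second stage would fail. They also give nothing below the spectral threshold [2, 5], the Kesten–Stigum threshold of the block model, where no eigenvalue separates from the bulk.

This paper treats the retained eigenvectors as the data and asks what can be inferred from them by any method. For Gaussian weights we obtain three results.

1. We compute the likelihood of the eigenvectors to leading exponential order (Theorems 3.1 and 3.2). In the block model with equal communities and signal strength $\gamma$, each leading eigenvector contributes $n\log\gamma$ to the log-likelihood ratio if $\gamma>1$. If $\gamma<1$, it contributes $K\kappa_\gamma$, where
$$\kappa_\gamma=\tfrac12\{(1-\gamma)^{-2}-1\}+\log(1-\gamma).$$
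2. In that model, the best attainable accuracy jumps from 0 to 1 when these contributions add up to $n\log K$, the entropy of the labels. SCDRE with exact $k$-means attains this threshold on both sides of $\gamma=1$ (Theorem 4.1).
3. With finitely many known degree parameters and $\gamma<1$, the jump can split into several, and nodes become recoverable in decreasing order of their parameters (Theorem 4.2).

Several earlier works are close to ours. Individual eigenvectors are known to be biased towards a subcritical spike [6], and the averaged overlap profile is computed in [21]. Clustering requires much more, namely control of exponentially unlikely events for many eigenvectors jointly. Recovery below the spectral threshold from the *whole* data matrix is studied in [3, 4], and $k$-means is shown in [10] to be optimal up to constants for Gaussian mixtures. For Bernoulli block models, Chin, Mossel, Sohn and Wein [7] prove low-degree hardness below the Kesten–Stigum threshold when $K\le n^{1/2-\varepsilon}$, and cross that threshold by counting walks when $K\ge n^{1/2+\varepsilon}$. Our lower bounds restrict the data rather than the running time, and they produce the same exponent $1/2$. For well-clustered graphs, it is known that fewer than $K$ eigenvectors, or $O(\log K)$ filtered random vectors, can suffice [16, 17, 24]. To our knowledge, no sharp lower bound on the number of eigenvectors, valid for all estimators, was previously available.

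Section 2 describes the models. Section 3 gives the distribution of the eigenvectors, and Section 4 the recovery thresholds. Section 5 contains numerical values and a discussion. The proofs are in the Appendix.

*Notations.* We write $\|X\|$, $\|X\|_F$ and $\|X\|_1$ for the spectral, Frobenius and trace norms, and $X'$ for the transpose. Positive constants $c,C$ may change from line to line. "W.h.p." means with probability tending to one. Put
$$\kappa(x)=\tfrac12(x-1-\log x),$$
so that $\kappa_\gamma=\kappa((1-\gamma)^{-2})$.

## 2. Models

The node set $V=\{1,\dots,n\}$ is divided into communities $V_k=\{i:g(i)=k\}$, $1\le k\le K$. Put $m=n/K$. Two assumptions are in force throughout.

**Assumption 1.** $K\to\infty$ and $m\to\infty$, at arbitrary rates.

**Assumption 2.** The weighted adjacency matrix is $A=\sqrt n\,M+B$, where
$$\sqrt n\,M_{ij}=\theta(i)\theta(j)P_{g(i)g(j)}$$
for a symmetric $K\times K$ matrix $P$. The noise $B$ is symmetric and independent of $(g,M)$. Its upper triangular entries are independent centered Gaussians, with variance 1 off the diagonal and 2 on it.

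### 2.1. Block model

In the block model (BM), $\theta\equiv1$ and $P=pI$ with $p>0$. The labeling $g$ is uniform on the set $\mathcal G$ of labelings with $m$ nodes in each community. We keep $\gamma=\|M\|=pm/\sqrt n$ fixed.

### 2.2. Degree corrected block model

In the degree corrected block model (DCBM), $\theta$ is a known vector with values $t_1>\dots>t_d>0$. The number $d$ and these values are fixed. Nodes with $\theta(i)=t_a$ are said to have type $a$, and there are $Km_a$ of them, with $m_a/m\to\pi_a>0$. The labeling is uniform on the set $\mathcal G$ of labelings that put $m_a$ nodes of type $a$ in every community. Again $P=pI$ with $p>0$, and $\gamma=\|M\|$ is fixed. The BM is the case $d=1$.

For a labeling $h$ with $K$ nonempty classes, let $X_h$ be the $n\times K$ matrix whose columns are the normalized vectors $\theta\mathbf 1_{\{h=k\}}$. Put $\Pi_h=X_hX_h'$. In both models $M=\gamma\Pi_g$, so $M$ has one nonzero eigenvalue, of multiplicity $K$.

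### 2.3. A more general model

In the general model, $P$ and $\theta$ are arbitrary, the communities have sizes at most $Cm$, and $\|M\|\le\gamma$. The nodes, together with their labels and degree parameters, are shuffled by a uniform random permutation.

The following conventions apply to all three models. Let $l_1>\dots>l_n$ be the eigenvalues of $A/\sqrt n$. Let $\eta_1,\dots,\eta_n$ be the unit eigenvectors, with independent random signs. Since $B$ is orthogonally invariant, the spectrum $l$ is independent of $g$.

For a set $J$ of $r$ indices, which may depend on $l$, put $U=(\eta_j)_{j\in J}$. The *leading* eigenvectors correspond to $J=\{1,\dots,r\}$. An *estimator* is any function of $(l,U)$ and the model parameters, possibly randomized, with values in $\{1,\dots,K\}^n$. For $T\subset V$, define
$$\operatorname{acc}_T(h)=\frac1n\max_{\rho}\#\{i\in T:g(i)=\rho(h(i))\},\qquad \operatorname{acc}=\operatorname{acc}_V,$$
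where $\rho$ runs over the permutations of the labels.

## 3. The distribution of the eigenvectors

We start with two lemmas. The first is the usual spectral transition [2, 5]; the Appendix gives a short proof for growing rank.

**Lemma 3.1.** *The following limits hold in probability. The empirical distribution of $l$ converges to the semicircle law.*

*(a) If $\|M\|\le\gamma<1$, then $\max_j|l_j|\to2$.*

*(b) If $M=\gamma\Pi_g$ with $\gamma>1$, then $l_1,l_K\to\gamma+\gamma^{-1}$ and $l_n\to-2$. Moreover, $\|\Pi_gu\|^2\to1-\gamma^{-2}$ uniformly over unit vectors $u$ in the span of $\eta_1,\dots,\eta_K$.*

The second is the semicircular case of a theorem of Guionnet and Maïda [11].

**Lemma 3.2.** *Let $B_N$ be deterministic symmetric $N\times N$ matrices whose spectral distributions converge to the semicircle law, with $\|B_N\|\to2$. If $x$ is uniform on the unit sphere and $|t|<1$, then*
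$$N^{-1}\log\mathbb E\exp(Nt\,x'B_Nx/2)\to t^2/4.$$

Let $\mathcal L$ be the conditional density of $U$, given $M$ and $l$, with respect to the uniform law $\mathbb P_0$ on $n\times r$ matrices with orthonormal columns.

It is convenient to attach a random scale to $U$. Let $\Xi$ be an independent standard Gaussian $n\times r$ matrix, and put
$$Z=U(\Xi'\Xi)^{1/2}.\tag{3.1}$$
Then $U$ is the polar factor of $Z$. Under $\mathbb P_0$ the matrix $Z$ is standard Gaussian, so $\mathcal L$ is also the density of $Z$ with respect to the standard Gaussian law.

Call a sequence of spectra *regular* if it converges to the semicircle law and $\max_j|l_j|\to2$. When $\gamma<1$, Lemma 3.1 allows us to condition on an arbitrary regular sequence, and we always do so.

**Theorem 3.1 (Below the spectral threshold).** *Let $\|M\|\le\gamma<1$ and $1\le r=o(n)$. Condition on $M$ and on a regular sequence of spectra, and put*
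$$\Sigma_j=(I-l_jM+M^2)^{-1}.$$
*Then*
$$\log\mathcal L=\sum_{j\in J}\operatorname{tr}\kappa(\Sigma_j)+o_P(Kr).\tag{3.2}$$
*Let $\mathbb P_G$ be the law of a matrix with independent columns $N(0,\Sigma_j)$, $j\in J$. Uniformly over measurable sets $\mathcal E$,*
$$\mathbb P(Z\in\mathcal E)\le o(1)+e^{o(Kr)}\,\mathbb P_G(\mathcal E).\tag{3.3}$$

Thus any property that fails with probability at most $e^{-cKr}$ for independent Gaussian columns holds w.h.p. for the eigenvectors. The proof uses no local law and no information on eigenvalue spacings.

**Theorem 3.2 (Above the spectral threshold).** *Consider the BM with $\gamma>1$, and let $J\subset\{1,\dots,K\}$ be deterministic and nonempty. Then*
$$\log\mathcal L=nr\{\log\gamma+o_P(1)\}.\tag{3.4}$$
*If $r=o(K)$, there is a coupling with $\|\sqrt n\,U-Y\|_F^2=o_P(nr)$, where $Y$ has rows*
$$Y_i=c_{g(i)}+\xi_i,\qquad c_k\sim N(0,(1-\gamma^{-2})I_r),\quad \xi_i\sim N(0,\gamma^{-2}I_r),\tag{3.5}$$
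*and all $c_k$ and $\xi_i$ are independent.*

The centers $c_k$ are random because the noise selects a random basis of the multiple eigenspace. They form a random code, and (3.5) is a Gaussian channel with capacity $\log\gamma$ per coordinate [25].

Theorem 3.1 already gives a lower bound in the general model.

**Corollary 3.1.** *In the model of Section 2.3 with $\gamma<1$, every estimator $\hat g$ based on $r$ eigenvectors satisfies*
$$\operatorname{acc}(\hat g)\le\frac{Kr\kappa_\gamma}{n\log K}+o_P(1).$$

## 4. Spectral clustering based on $r$ eigenvectors

### 4.1. Steps of the algorithm

We use the procedure of [15, 19], but allow the number of eigenvectors to differ from the number of clusters. The algorithm SCDRE($r$) has three steps.

- Compute the leading eigenvectors $U=(\eta_1,\dots,\eta_r)$.
- Divide each row of $U$ by its norm, obtaining $\bar U$.
- Return a $k$-means solution, that is, a labeling $h$ with $K$ nonempty classes that minimizes $\|(I-\Pi_h)\bar U\|_F^2$.

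Since $M$ is positive semidefinite, we order the eigenvalues by value rather than by absolute value as in [15]. We also omit the truncation of very small entries used there. The algorithm does not use $\gamma$.

### 4.2. The determination of $r$

Define
$$r_*=\begin{cases}\dfrac{\log K}{\log\gamma},&\gamma>1,\\[3mm]\dfrac{n\log K}{K\kappa_\gamma},&0<\gamma<1.\end{cases}\tag{4.1}$$

**Theorem 4.1.** *Consider the BM with $\gamma\neq1$, and fix $\varepsilon\in(0,1)$.*

*(a) Let $r\ge(1+\varepsilon)r_*$. Assume $r\le K$ if $\gamma>1$, and $r=o(n)$ if $\gamma<1$. Then the output of SCDRE($r$) satisfies $\operatorname{acc}(\hat g)\to1$ in probability.*

*(b) Let $r\le(1-\varepsilon)r_*$. Then every estimator based on the spectrum and the $r$ leading eigenvectors satisfies $\operatorname{acc}(\hat g)\to0$ in probability. If $\gamma<1$, the same holds for any $r$ eigenvectors selected on the basis of the spectrum.*

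Part (b) covers every way of normalizing, weighting or clustering the rows, with no limit on computation. For $\gamma<1$ it also covers selection by absolute value. The failure is caused by discarding eigenvectors, since part (a) shows that $A$ itself determines almost all labels.

For the customary choice $r=K$ we obtain the following.

**Corollary 4.1.** *Consider the BM with $\gamma<1$, fix $\varepsilon\in(0,1)$, and put $K_*=\sqrt{n\log n/(2\kappa_\gamma)}$. If $K\ge(1+\varepsilon)K_*$, the accuracy of SCDRE($K$) tends to one in probability. If $K\le(1-\varepsilon)K_*$, the accuracy of every estimator based on $K$ eigenvectors tends to zero in probability.*

Indeed, $K/r_*=\kappa_\gamma K^2/(n\log K)$ increases with $K$, and it tends to $(1\pm\varepsilon)^2$ at $K=(1\pm\varepsilon)K_*$. In the successful case, (3.3) gives $\|\Pi_gU\|_F^2/K=O_P(K/n)$. Spectral clustering therefore succeeds although the sample and population eigenspaces are asymptotically orthogonal on average.

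### 4.3. The effect of degree heterogeneity

For $\alpha>0$, $\gamma<1$ and $0\le a\le d$, put $b=(1-\gamma)^{-2}-1$ and
$$\Phi_a=\alpha\,\kappa\Big(1+b\sum_{s\le a}\omega_s\Big)-\sum_{s\le a}\pi_s,\qquad \omega_s=\frac{\pi_st_s^2}{\sum_{u}\pi_ut_u^2}.\tag{4.2}$$
In units of $n\log K$, this is the information in the rows of the first $a$ types minus the entropy of their labels.

**Theorem 4.2.** *Consider the DCBM with $\gamma<1$ and the $r$ leading eigenvectors, where $Kr/(n\log K)\to\alpha\in(0,\infty)$. Suppose that $\Phi_a$ has a unique maximizer $a_*\in\{0,\dots,d\}$. Let $T$ be the set of nodes of types $1,\dots,a_*$. Then:*

*(a) some estimator satisfies $\operatorname{acc}_T(\hat g)=|T|/n-o_P(1)$;*

*(b) every estimator satisfies $\operatorname{acc}_{V\setminus T}(\hat g)=o_P(1)$.*

The estimator in (a) is a draw from the posterior distribution.

## 5. Numerical values and discussion

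The table evaluates the constants below the spectral threshold.

| $\gamma$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| $r_*K/(n\log K)$ | 9.88 | 1.24 | 0.164 | 0.0212 |
| $K_*/\sqrt{n\log n}$ | 2.22 | 0.787 | 0.286 | 0.103 |

To illustrate Theorem 4.2, take $\gamma=1/2$, $(t_1,t_2)=(2,1/2)$ and $(\pi_1,\pi_2)=(0.2,0.8)$. There are two transitions, at $\alpha\approx0.34$ and $\alpha\approx3.66$. Below the first, nothing can be recovered. Between them, only the nodes of the first type can be recovered. Above the second, almost all nodes can.

The positive results concern the exact $k$-means minimizer and the posterior, and we make no claim about their running time. Nor do we claim that eigenvectors are the best way to use $A$: for $K\gg\sqrt{n\log n}$, thresholding the entries of $A$ already reveals the communities.

The proofs use Gaussian weights. Some smoothness is natural for the lower bounds, because an integer matrix is determined by one exact eigenpair whenever the coordinates of the eigenvector are linearly independent over $\mathbb Q$. Non-Gaussian weights, the case $\gamma=1$ and the threshold for recovering every label are not treated here.

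## Appendix: Proofs

Write $M=Q\Gamma Q'$, where $Q$ is $n\times K$ with orthonormal columns. In the BM and DCBM we take $Q=X_g$ and $\Gamma=\gamma I$. If $r=o(n)$, the standard bounds on Gaussian singular values give
$$\|(\Xi'\Xi/n)^{1/2}-I\|=o_P(1).\tag{A.1}$$
From $(N/e)^N\le N!\le N^N$ we also have $|\mathcal G|\ge K^ne^{-n}$.

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** The semicircle law follows from interlacing, since $K=o(n)$. For fixed $z>2$, put $G=(z-B/\sqrt n)^{-1}$ and $s(z)=(z-\sqrt{z^2-4})/2<1$. By orthogonal invariance, we may regard $Q$ as uniform and independent of $B$. Concentration on the sphere, with a net of size $9^K=e^{o(n)}$, gives
$$\|Q'GQ-s(z)I\|=o_P(1),\qquad\|Q'G^2Q+s'(z)I\|=o_P(1).$$

In case (a), $\|G^{1/2}MG^{1/2}\|\le\gamma\|Q'GQ\|<1$ w.h.p., so $l_1<z$. The same argument applies to $-A$.

In case (b), $A\succeq B$ gives $l_n\to-2$. The number of $l_j$ above $z$ equals the number of eigenvalues of $\gamma Q'GQ$ above 1. Hence $l_1$ and $l_K$ tend to $z_*=\gamma+\gamma^{-1}$, where $s(z_*)=1/\gamma$. Uniformly over unit vectors $u$ in the span of $\eta_1,\dots,\eta_K$, we then have $\|u-\gamma G(z_*)QQ'u\|=o_P(1)$. Take norms and use $-s'(z_*)=(\gamma^2-1)^{-1}$. ∎

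Both theorems rest on an exact formula for $\mathcal L$. Let $W=U'Q$, with rows $w_j'$, and put
$$H=W'W,\qquad\Gamma_W=(I-H)^{1/2}\Gamma(I-H)^{1/2}.$$
Let $\Lambda=\operatorname{diag}(l_j:j\notin J)$. For a symmetric $K\times K$ matrix $\Delta$, define
$$F(\Delta)=\log\mathbb E\exp\Big\{\frac n2\operatorname{tr}(\Delta R'\Lambda R)\Big\},$$
where $R$ is a uniform $(n-r)\times K$ matrix with orthonormal columns. The function $F$ depends only on the spectrum of $\Delta$.

**Lemma A.1.** *We have $\mathcal L=e^{\Psi(W)}/\mathbb E_0e^{\Psi(W)}$, where*
$$\Psi(W)=\frac n2\sum_{j\in J}l_jw_j'\Gamma w_j+F(\Gamma_W)-F(\Gamma).$$

*Proof.* The density of $A$ with respect to the law of $B$ is proportional to $\exp\{\sqrt n\operatorname{tr}(AM)/2\}$. Given $l$, the full eigenvector matrix therefore has density proportional to $\exp\{\frac n2\sum_{j=1}^nl_j\eta_j'M\eta_j\}$ with respect to Haar measure. Under Haar measure and given $U$, the remaining columns $U_\perp$ satisfy $U_\perp'Q\overset d=R(I-H)^{1/2}$. Integrating them out gives the formula. ∎

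We also use the classical density of a corner of a Haar matrix [9, Chapter 7]. Under $\mathbb P_0$, the Lebesgue density of $W$ is proportional to
$$\det(I-H)^{n_1/2}\,\mathbf 1\{\|W\|<1\},\qquad n_1=n-r-K-1.\tag{A.2}$$

**Proof of Theorem 3.1.**

*Step 1: the gradient of $F$.* We claim that
$$\sup_{\|\Delta\|\le\gamma}\Big\|\frac2n\nabla F(\Delta)-\Delta\Big\|\to0.\tag{A.3}$$
Conditioning on columns is a known way to evaluate spherical integrals of growing rank [8, 12]. We apply it to the gradient, because an error $o(nK)$ in $F$ itself would be too large.

We may assume that $\Delta$ is diagonal. The matrix $\frac2n\nabla F(\Delta)$ is the mean of $R'\Lambda R$ under the tilted law. It is diagonal, since that law is invariant under sign changes of the columns of $R$.

Condition on all columns except the $k$th. That column has density proportional to $\exp(n\Delta_{kk}x'\tilde\Lambda x/2)$ on the unit sphere of a subspace of dimension $n-r-K+1$. Here $\tilde\Lambda$ is the compression of $\Lambda$ to the subspace. By interlacing, every sequence of such compressions satisfies the hypotheses of Lemma 3.2. The functions of $t$ in that lemma are convex, so their derivatives converge uniformly on compact subsets of $(-1,1)$. The conditional mean of $x'\tilde\Lambda x$ is therefore $\Delta_{kk}+o(1)$. The error is uniform because the sequence of compressions was arbitrary. This proves (A.3).

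*Step 2: expansion of $\Psi$.* We have $\|\Gamma_W\|\le\gamma$ and $\|\Gamma_W-\Gamma\|_1\le2\operatorname{tr}H$. Also,
$$\operatorname{tr}\Gamma_W^2=\operatorname{tr}\Gamma^2-2\operatorname{tr}(\Gamma^2H)+\operatorname{tr}(\Gamma H\Gamma H).$$
Integrate (A.3) along the segment from $\Gamma$ to $\Gamma_W$. Uniformly over $\|W\|\le1$, this gives
$$\Psi(W)=\frac n2\sum_jw_j'(l_j\Gamma-\Gamma^2)w_j+\frac n4\operatorname{tr}(\Gamma H\Gamma H)+o(n)\operatorname{tr}H.\tag{A.4}$$
Here $0\le\operatorname{tr}(\Gamma H\Gamma H)\le\gamma^2\operatorname{tr}H^2$.

*Step 3: the law of $W$.* Put
$$C_j=(I-l_j\Gamma+\Gamma^2)^{-1},\qquad q(W)=\frac n2\sum_jw_j'C_j^{-1}w_j.$$
The eigenvalues of the $C_j$ lie in a fixed compact subset of $(0,\infty)$, so $q(W)\asymp n\operatorname{tr}H$.

By (A.2), the density of $W$ is proportional to $e^{-\mathcal V}$, where $\mathcal V=-\frac{n_1}2\log\det(I-H)-\Psi$ on $\{\|W\|<1\}$ and $\mathcal V=\infty$ elsewhere. Use (A.4) and $-\log(1-x)\ge x+x^2/2$. Since $\gamma<1$, there are $c>0$ and $\epsilon_n\to0$ such that
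$$\mathcal V\ge(1-\epsilon_n)q+cn\operatorname{tr}H^2\quad\text{for all }W.\tag{A.5}$$
In the other direction, $\mathcal V\le(1+\epsilon_n+C\|H\|)q$ when $\|H\|\le1/2$.

Let $W_G$ have independent rows $N(0,C_j/n)$, so that its density is proportional to $e^{-q}$. With probability at least $1/2$, we have $q(W_G)\le CKr$ and $\|W_G\|^2\le C(K+r)/n=o(1)$. Together with the two bounds on $\mathcal V$, this gives
$$\log\int e^{-\mathcal V}=\log\int e^{-q}+o(Kr).\tag{A.6}$$
Subtracting the same identity for $\Gamma=0$ yields
$$\log\mathbb E_0e^{\Psi}=\tfrac12\sum_j\log\det C_j+o(Kr).\tag{A.7}$$

By (A.5) and (A.6), the density of $W$ is at most $\exp\{o(Kr)-cn\operatorname{tr}H^2\}$ times that of $(1-\epsilon_n)^{-1/2}W_G$. It follows that $n\operatorname{tr}H^2=o_P(Kr)$. Bernstein's inequality for Gaussian quadratic forms also gives $n\operatorname{tr}H=O_P(Kr)$ and
$$n\sum_jw_j'(I-C_j^{-1})w_j=\sum_j\operatorname{tr}(C_j-I)+o_P(Kr).$$
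Substituting in (A.4) and using (A.7), we get
$$\log\mathcal L=\frac12\sum_j\{nw_j'(I-C_j^{-1})w_j-\log\det C_j\}+o_P(Kr)=\sum_j\operatorname{tr}\kappa(C_j)+o_P(Kr).$$
This is (3.2).

*Step 4: comparison with $\mathbb P_G$.* Let $L$ be the density of $\mathbb P_G$ with respect to the standard Gaussian law. Then $\log L(Z)$ is the middle sum in the last display, with $\sqrt n\,W$ replaced by $Z'Q$. By (A.1), $\|Z'Q-\sqrt n\,W\|_F=o_P(\sqrt{Kr})$. Hence $\mathcal L\le e^{o(Kr)}L$ on an event of probability $1-o(1)$, which implies (3.3). ∎

**Proof of Theorem 3.2.** Put $v=\gamma^{-2}$ and $\mu=1-v$. For small $\delta>0$, let $\mathcal B=\{W:\|WW'-\mu I_r\|\le\delta\}$. By Lemma 3.1, $W\in\mathcal B$ and $\max_j|l_j|\le C$ w.h.p.

The set $\mathcal B$ lies in the unit ball of the spectral norm and contains a ball of radius $\delta/4$. The volumes of these two balls differ by the factor $(\delta/4)^{Kr}=e^{o(nr)}$. The integral of (A.2), divided by the volume of the unit ball, lies between $\delta^{Kr}(1-\delta^2)^{nr/2}$ and 1. On $\mathcal B$ we have $\det(I-H)=(v+O(\delta))^r$. Therefore
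$$\log\mathbb P_0(\mathcal B)=-nr\{\log\gamma+O(\delta)+o(1)\}.$$

The function $F$ depends only on the spectrum of its argument and is $Cn$-Lipschitz in trace norm. Thus $\Psi$ varies by at most $C\delta nr$ on $\mathcal B$, and $\mathcal L\le e^{C\delta nr}/\mathbb P_0(\mathcal B)$ there. Conversely,
$$\mathbb P\{W\in\mathcal B,\ \mathcal L\le e^{-\delta nr}/\mathbb P_0(\mathcal B)\}\le e^{-\delta nr}.$$
Letting $\delta\to0$ proves (3.4).

The law of $U$ is invariant under separate rotations of the range of $Q$ and its complement. If $Q_\perp$ is an orthonormal basis of the complement, then
$$U\overset d=QR_1(WW')^{1/2}+Q_\perp R_2(I-WW')^{1/2},$$
where $R_1$ and $R_2$ are independent uniform orthonormal $r$-frames, independent of $W$. Write them as the polar factors of standard Gaussian matrices $\Xi_1$ and $\Xi_2$. When $r=o(K)$, the matrix $\sqrt n\,U$ differs from $\sqrt{\mu m}\,Q\Xi_1+\sqrt v\,Q_\perp\Xi_2$ by $o_P(\sqrt n)$ in spectral norm. Adding $\sqrt v\,Q\Xi_3$, with an independent standard Gaussian $\Xi_3$, costs $O_P(\sqrt K)$ and produces (3.5). ∎

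**Proof of Corollary 3.1.** We may assume $r\le r_*$. For $|x|\le2$ and $|\lambda|\le\gamma$, the number $1-x\lambda+\lambda^2$ lies in $[(1-\gamma)^2,(1+\gamma)^2]$. The series $2\kappa_\gamma=\sum_{k\ge2}(k+1-2/k)\gamma^k$ has positive coefficients, so $\kappa((1+\gamma)^{-2})\le\kappa_\gamma$. By convexity of $\kappa$,
$$\sum_{j\in J}\operatorname{tr}\kappa(\Sigma_j)\le Kr\{\kappa_\gamma+o(1)\}.\tag{A.8}$$

If $U$ is drawn from $\mathbb P_0$, then $\hat g$ is independent of $g$. Any $s$ given nodes receive prescribed labels with probability at most $(Cm)^s(n-s)!/n!\le(Ce/K)^s$. A union bound over node sets and label permutations, followed by the change of measure (3.2), gives
$$\mathbb P\{\operatorname{acc}(\hat g)\ge x\}\le o(1)+e^{Kr(\kappa_\gamma+o(1))}\,2^nK!\,(Ce/K)^{xn}.$$
This tends to zero when $x=r/r_*+\delta$ with $\delta>0$ fixed. ∎

### A.2. Two elementary facts

**Lemma A.2.** *(a) In the BM there is a random $\zeta>0$ with $\|\zeta\bar U-U\|_F=O_P(1)$.*

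*(b) Let $T$ meet all communities in the same number of nodes. Suppose that some map $\rho$, not necessarily a permutation, satisfies $g=\rho\circ h$ on all but $s$ nodes of $T$. Then $\operatorname{acc}_T(h)\ge(|T|-2s)/n$.*

*Proof.* (a) Let $O$ be an independent uniform orthogonal matrix preserving the range of $Q$. Then $OU\overset d=U$, and the $i$th row of $OU$ has norm $\|U'O'e_i\|$. The vector $O'e_i$ is the sum of two independent uniform vectors on spheres. One has radius $m^{-1/2}$ in dimension $K$, and the other has radius $(1-1/m)^{1/2}$ in dimension $n-K$.

This law does not depend on $i$. Given $U$, all row norms of $OU$ therefore have the same mean $\zeta$. By the Poincaré inequality on spheres, each has variance at most $C/n$. The sum of their squared deviations from $\zeta$ has mean at most $C$, which is the claim.

(b) For each class of $h$, take its largest intersection in $T$ with a community. The sizes of these $K$ intersections fall short of $|T|/K$ by at most $s$ in total. Those of size greater than $|T|/(2K)$ lie in distinct communities. Each of the others is no larger than its own shortfall, so discarding them loses at most $s$ further nodes. ∎

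### A.3. Recovery below the spectral threshold

In this subsection we consider the DCBM with $\gamma<1$ and $r=o(n)$. Then $\Sigma_j=I+b_j\Pi_g$, where $1+b_j=(1-\gamma l_j+\gamma^2)^{-1}$.

For $0\preceq D\preceq I$ of rank at most $K$, let $L_D$ be the density of $\bigotimes_{j\in J}N(0,I+b_jD)$ with respect to the standard Gaussian law. Put
$$\mathcal I(D)=\sum_{j\in J}\operatorname{tr}\kappa(I+b_jD),\qquad \mathcal I_1=\mathcal I(\Pi_g),\qquad L_h=L_{\Pi_h}.$$
The function $x\mapsto\kappa(1+b_jx)$ is convex and vanishes at zero, so
$$\mathcal I(D)\le\mathcal I_1\operatorname{tr}D/K.\tag{A.9}$$

We shall count the labelings that fit the data almost as well as $g$. Moment bounds on a typical event are a standard route to all-or-nothing results [20, 22]. Here the event is built from the following decomposition.

Give node $i$ a mass proportional to $\theta(i)^2$, so that each community has mass one. Fix $\tau\in(0,1)$. For a labeling $h$, let $a_{ks}$ be the mass of the cell $V_k\cap\{h=s\}$. Call the cell *heavy* if $a_{ks}\ge\tau\sum_{k'}a_{k's}$, and *light* otherwise. Let $S=S(h)$ be the union of the heavy cells. The pair $(S,h|_S)$ is the *core* of $h$.

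Each class of $h$ has at most $1/\tau$ heavy cells, so there are at most $(K+1)^{K/\tau}$ possible sets of heavy pairs $(k,s)$. If community $k$ has $\nu_k$ heavy cells, the nodes can then be assigned in at most $\prod_k(1+\nu_k)^m\le e^{n/\tau}$ ways. Hence
$$\text{the number of cores is }e^{o(n\log K)}.\tag{A.10}$$

Let $E$ be the span of the vectors $\theta\mathbf 1_{S\cap\{h=s\}}$, with orthogonal projector $\Pi_E$. Put $D=D(h)=\Pi_E\Pi_g\Pi_E$. This matrix depends only on the core, and its nonzero eigenvalues are those of $Q'\Pi_EQ$. If $f_k$ is the mass of $S\cap V_k$, then
$$Q'\Pi_EQ\preceq\operatorname{diag}(f_1,\dots,f_K),\qquad
\operatorname{tr}D=\sum_s\frac{\sum_ka_{ks}^2}{\sum_ka_{ks}}\le\sum_s\max_ka_{ks}.\tag{A.11}$$
In the second formula only heavy cells are included.

**Lemma A.3.** *Suppose $Kr\ge c_0n\log K$ for a constant $c_0>0$. There is a constant $C$, independent of $\tau$, such that w.h.p. the following holds for every core. The number of labelings $h$ with that core and with $\log L_h(Z)\ge\mathcal I_1-\tau Kr$ is at most*
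$$K^{n-|S|}\exp\{\mathcal I(D)-\mathcal I_1+C\sqrt\tau Kr\}.$$

*Proof.* By (3.3), it suffices to prove this under $\mathbb P_G$ with failure probability $e^{-cKr}$, where $c$ may depend on $\tau$.

Let $\tilde Z$ be an independent standard Gaussian matrix. For $S\subset V$, let $\hat Q$ have as columns the normalized nonzero vectors $\theta\mathbf 1_{V_k\setminus S}$. Put
$$Z^S=Z-\hat Q\hat Q'(Z-\tilde Z).$$
The columns of $Z^S$ are independent, with covariances $I+b_jQ_SQ_S'$. Here $Q_S$ is $Q$ with the rows outside $S$ set to zero. We claim that the following three statements hold for all $h$, except with probability $e^{-cKr}$:

(i) $\|X_h'Z\|_F\le C\sqrt{Kr}$;

(ii) $\log L_{D(h)}(Z)\le\mathcal I(D(h))+\tau Kr$;

(iii) $\|X_h'(Z-Z^{S(h)})\|_F\le C\sqrt{\tau Kr}$.

Statement (i) follows from Gaussian concentration and $K^n\le e^{Kr/c_0}$.

For (ii), note that $L_D(Z)$ depends only on $\Pi_EZ$, whose columns have covariances $\Pi_E+b_jD$. Thus $\log L_D(Z)-\mathcal I(D)$ is a sum of at most $Kr$ independent centered $\chi_1^2$ variables with bounded coefficients. Apply Bernstein's inequality and (A.10).

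For (iii), fix $S$ and write $X_h'(Z-Z^S)=N'\hat Y$, where $N=\hat Q'X_h$ and $\hat Y=\hat Q'(Z-\tilde Z)$. The entries of $\hat Y$ are independent centered Gaussians with bounded variances. The matrix $N$ has nonnegative entries and $\|N\|\le1$. If $S(h)=S$, then
$$\|N\|_F^2=\sum_{(k,s)\ \mathrm{light}}\frac{a_{ks}^2}{(1-f_k)\sum_{k'}a_{k's}}\le\tau K,$$
where empty cells are omitted.

Since $r/\log K\ge c_0m\to\infty$, with probability at least $1/2$ the rows of $\hat Y$ have squared norms at most $Cr$ and pairwise inner products at most $\tau r$. On that event, every $N$ with the three stated properties satisfies
$$\|N'\hat Y\|_F^2\le Cr\|N\|_F^2+\tau r\|N'\mathbf 1\|^2\le C\tau Kr.$$
The supremum of $\|N'\hat Y\|_F$ over these $N$ is a 1-Lipschitz function of $\hat Y$. It therefore exceeds $C\sqrt{\tau Kr}$ with probability at most $e^{-c\tau Kr}$. A union bound over the $2^n$ sets $S$ proves (iii).

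Now fix $h$. By (i) and (iii),
$$|\log L_h(Z)-\log L_h(Z^S)|\le C\sqrt\tau Kr.$$
Also $L_D(Z)=L_D(Z^S)$. Hence, if (i)–(iii) hold and $h$ is counted, then
$$\log L_h(Z^S)\ge\mathcal I_1-C\sqrt\tau Kr,\qquad\log L_D(Z^S)\le\mathcal I(D)+\tau Kr.\tag{A.12}$$
This event depends only on the projection of $Z^S$ onto $E\oplus\mathbb R^{V\setminus S}$. That projection has density $L_D$ with respect to the standard Gaussian law. Since $\mathbb E_0L_h=1$, a change of measure and Markov's inequality bound the probability of (A.12) by $\exp\{\mathcal I(D)-\mathcal I_1+C\sqrt\tau Kr\}$.

Each core has at most $K^{n-|S|}$ extensions to a labeling. Apply Markov's inequality to the count, with an extra factor $e^{\tau Kr}$, and sum over the cores using (A.10). ∎

**Proof of Theorem 4.1(a) for $\gamma<1$.** Since $r=o(n)$, we have $l_j\to2$ and $b_j\to b=(1-\gamma)^{-2}-1$ uniformly for $j\le r$. Thus $\mathcal I_1=Kr\{\kappa_\gamma+o(1)\}$. By (3.3), $\|\Pi_gZ\|_F^2=\{1+b+o_P(1)\}Kr$.

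The $k$-means solution maximizes $\|\Pi_h\bar U\|_F$. Lemma A.2(a) therefore gives $\|\Pi_{\hat g}U\|_F\ge\|\Pi_gU\|_F-O_P(1)$. Since $Kr/n\to\infty$, (A.1) yields
$$\|\Pi_{\hat g}Z\|_F^2\ge\{1+b-o_P(1)\}Kr.$$
In terms of the columns $z_j$ of $Z$,
$$\log L_h(Z)=\frac12\sum_j\Big\{\frac{b_j}{1+b_j}\|\Pi_hz_j\|^2-K\log(1+b_j)\Big\}.$$
Consequently $\log L_{\hat g}(Z)\ge\mathcal I_1-o_P(Kr)$. W.h.p., the bound in Lemma A.3 is then at least one for the core of $\hat g$.

Put $t=\operatorname{tr}D(\hat g)/K$. By (A.11), $t\le|S|/n$. With (A.9), we obtain
$$0\le(1-t)(n\log K-\mathcal I_1)+C\sqrt\tau Kr.$$
The hypothesis gives $\mathcal I_1-n\log K\ge cKr$, so $t\ge1-C\sqrt\tau$. By (A.11), the largest cells of the classes of $\hat g$ together contain at least $tn$ nodes. Lemma A.2(b) gives $\operatorname{acc}(\hat g)\ge1-C\sqrt\tau$, and $\tau$ is arbitrary. ∎

The remaining statements for $\gamma<1$ follow from a study of the posterior. For a labeling $h$ and a union $T$ of types, put
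$$\Phi(h)=\frac{\mathcal I(D(h))}{n\log K}-\frac{|S(h)|}n,\qquad\Phi_T=\frac{\mathcal I(Q_TQ_T')}{n\log K}-\frac{|T|}n.$$
The second quantity does not depend on $g$.

**Lemma A.4.** *Suppose $Kr\asymp n\log K$, and let $h$ be drawn from the posterior law of $g$ given $(l,U)$. Then $\Phi(h)\ge\Phi_T-C\sqrt\tau$ w.h.p., where $C$ does not depend on $\tau$.*

*Proof.* Let $\mathcal L_h$ be the density $\mathcal L$ when the true labeling is $h$, and let $\bar{\mathcal L}$ be its average over $\mathcal G$. The posterior probability of $h$ is $\mathcal L_h/(|\mathcal G|\bar{\mathcal L})$. It is unchanged if we also condition on $Z$.

We first bound $\bar{\mathcal L}$ from below. As the labeling ranges over $\mathcal G$, the matrix $Q_TQ_T'$ takes at most $K^{|T|}$ values $D$. Let $\mathcal E$ be the event that $\log L_D(Z)\ge\mathcal I(D)-\tau Kr$ for at least one of them. Markov's inequality gives
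$$\mathbb P_0(\mathcal E)\le\exp(-\Phi_Tn\log K+\tau Kr).$$
Bernstein's inequality at the true labeling, combined with (3.3), gives $\mathbb P(\mathcal E)\to1$. Since $\mathbb P(\mathcal E,\bar{\mathcal L}\le x)\le x\,\mathbb P_0(\mathcal E)$, w.h.p.
$$\log\bar{\mathcal L}\ge\Phi_Tn\log K-2\tau Kr.\tag{A.13}$$

The pairs $(h,Z)$ and $(g,Z)$ have the same law. By Theorem 3.1, w.h.p.
$$\log\mathcal L_h\le\mathcal I_1+\tau Kr,\qquad\log L_h(Z)\ge\mathcal I_1-\tau Kr.$$
Consider the labelings that satisfy these two inequalities and have a given core, and let $\Phi$ be their common value of $\Phi(\cdot)$. By Lemma A.3, (A.13) and $|\mathcal G|\ge K^ne^{-n}$, their posterior mass is at most
$$\exp\{(\Phi-\Phi_T+C_1\sqrt\tau)\,n\log K\}.$$
By (A.10), the sum over the cores with $\Phi<\Phi_T-2C_1\sqrt\tau$ tends to zero. ∎

**Lemma A.5.** *Let $T_0\subset V$ be deterministic, and let $h$ be a posterior draw. Suppose that for every $\delta>0$ and all sufficiently small $\tau$, we have $|S(h)\cap T_0|\le\delta n$ w.h.p. Then every estimator satisfies $\operatorname{acc}_{T_0}(\hat g)=o_P(1)$.*

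*Proof.* Let $N_h$ be the $T_0\times T_0$ matrix with entries $\mathbf 1\{h(i)=h(j)\}$. A cell has at most $m$ nodes, and for $h\in\mathcal G$ a light cell has at most $C\tau m$. Hence
$$\operatorname{tr}(N_gN_h)\le m|S(h)\cap T_0|+C\tau mn.$$
Given the data, $g$ and $h$ are independent and identically distributed. Therefore
$$\mathbb E\big\|\mathbb E(N_g\mid l,U)\big\|_F^2=\mathbb E\operatorname{tr}(N_gN_h)=o(nm).$$

Fix $\delta>0$. Obtain $\hat N$ from $N_{\hat g}$ by setting to zero the blocks of the classes with more than $2m/\delta$ nodes. Then $\|\hat N\|_F^2\le2nm/\delta$, and the Cauchy–Schwarz inequality gives $\mathbb E\operatorname{tr}(\hat NN_g)=o(nm)$.

At most $\delta K/2$ classes were removed, and they contain at most $\delta n/2$ correctly labeled nodes. Thus $\operatorname{acc}_{T_0}(\hat g)\ge\delta$ implies $\operatorname{tr}(\hat NN_g)\ge(\delta n/2)^2/K=\delta^2nm/4$. Markov's inequality completes the proof. ∎

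**Proof of Theorem 4.1(b) for $\gamma<1$.** By enlarging $J$, we may assume $r=\lfloor(1-\varepsilon)r_*\rfloor$. Then (A.8) gives $\mathcal I_1\le(1-\varepsilon/2)n\log K$. By (A.9) and (A.11),
$$\Phi(h)\le-\frac{\varepsilon|S(h)|}{2n}.$$
Lemma A.4 with $T=\emptyset$ shows that a posterior draw satisfies $|S(h)|\le C\sqrt\tau\,n/\varepsilon$ w.h.p. Apply Lemma A.5 with $T_0=V$. ∎

**Proof of Theorem 4.2.** The function $\varphi(y)=\alpha\kappa(1+by)$ is convex and strictly increasing on $[0,1]$, with $\varphi(0)=0$. On $[0,1]^d$ define
$$\psi(x)=\varphi\Big(\sum_a\omega_ax_a\Big)-\sum_a\pi_ax_a.$$
Moving mass from a later type to an earlier one, with $\sum_a\pi_ax_a$ fixed, strictly increases $\psi$. Every maximizer therefore has the form $(1,\dots,1,y,0,\dots,0)$. If $0<y<1$, convexity would make both $y=0$ and $y=1$ maximizers, contrary to the uniqueness of $a_*$. So the only maximizer is the indicator $x^*$ of $\{1,\dots,a_*\}$. Moreover, $\Phi_T\to\psi(x^*)$.

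Let $h$ be a posterior draw. Let $x^{(k)}_a$ be the fraction of the type $a$ nodes of $V_k$ that lie in $S(h)$. By (A.11), the eigenvalues $\lambda_k$ of $Q'\Pi_EQ$ can be ordered so that $\lambda_k\le f_k$. We have
$$\Phi_T-\Phi(h)=\frac1K\sum_k\{\psi(x^*)-\psi(x^{(k)})\}+\frac1K\sum_k\{\varphi(f_k)-\varphi(\lambda_k)\}+o(1).$$
Both averages are nonnegative, so Lemma A.4 bounds each by $C\sqrt\tau$ w.h.p.

Fix $\delta>0$ and take $\tau$ small. By compactness and the uniqueness of $x^*$, the bound on the first average implies $|S(h)\,\triangle\,T|\le\delta n$. Part (b) now follows from Lemma A.5 with $T_0=V\setminus T$.

For the second average, use $\varphi(f_k)-\varphi(\lambda_k)\ge\varphi(f_k-\lambda_k)$ and Jensen's inequality. For small $\tau$, they give $\operatorname{tr}D(h)\ge\sum_kf_k-\delta K$. By (A.11), all but $C\delta n$ nodes of $S(h)$ lie in the heaviest cell of their class. Since $|S(h)\,\triangle\,T|\le\delta n$, Lemma A.2(b) gives $\operatorname{acc}_T(h)\ge|T|/n-C\delta$. This proves (a). ∎

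### A.4. Recovery above the spectral threshold

Consider the BM with $\gamma>1$, and put $v=\gamma^{-2}$ and $\mu=1-v$. Let $r_0=\lceil(1+\varepsilon)r_*\rceil$. The next lemma is a random coding argument in which the code is unknown.

**Lemma A.6.** *Let $r_0\le r\le2r_0$, and let $Y$ be as in (3.5). For every $\delta>0$ there is $\beta>0$ such that, w.h.p., every labeling with $\|(I-\Pi_h)Y\|_F^2\le(v+\beta)nr$ satisfies $\operatorname{acc}(h)\ge1-\delta$.*

*Proof.* Write $|y|^2=\|y\|^2/r$ for $y\in\mathbb R^r$. We choose $\tau$ small in terms of $\gamma$ and $\varepsilon$, and then $\beta$ small in terms of $\tau$ and $\delta$.

Call node $i$ *typical* if $1-\tau\le|Y_i|^2\le4$. All but $o_P(n)$ nodes are typical. Say that a typical node $i$ is *trapped* by $y$ if one of the following holds:

- $|Y_i-y|^2\le v-\beta$;
- $|Y_i-y|^2\le v+\tau$ and $|c_{g(i)}-y|^2\ge2\tau$.

Let $p_k(y)$ be the probability, given $c_k$, that a node of $V_k$ is trapped by $y$. The conditional mean of $|Y_i-y|^2$ is $v+|c_k-y|^2$. Gaussian concentration therefore gives $p_k(y)\le e^{-cr}$.

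Unconditionally, $Y_i\sim N(0,I_r)$. A ball $\{x:|x-y|^2\le t\}$ has volume at most $(2\pi et)^{r/2}$. Multiplying by the largest Gaussian density at a typical point gives, for small $\tau$ and $c$,
$$\mathbb Ep_k(y)\le\{(v+\tau)e^\tau\}^{r/2}\le K^{-1}e^{-cr}.$$
The last step uses $r\log\gamma\ge(1+\varepsilon)\log K$.

The variables $e^{cr}p_k(y)$ are independent, lie in $[0,1]$, and have total mean at most one. Hence
$$\mathbb P\Big\{\sum_kp_k(y)>e^{-cr/2}\Big\}\le\exp(2-e^{cr/2}).$$
Take a $\beta$-net of the ball $\{|y|\le2\}$, of size $e^{O(r)}$. W.h.p., $\sum_kp_k(y)\le e^{-cr/2}$ at all points of the net. Condition on centers with this property.

For any $K$ points of the net, the expected number of nodes trapped by at least one of them is at most $ne^{-cr/2}$. The nodes are conditionally independent, so this number exceeds $\beta n$ with probability at most $e^{-c'nr}$. There are only $e^{O(Kr)}=e^{o(nr)}$ choices of the $K$ points. Thus, w.h.p., no choice traps more than $\beta n$ nodes.

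Now let $h$ satisfy the hypothesis. Project its centroids onto $\{|y|\le2\}$ and round them to net points $y_1,\dots,y_K$. Then
$$\sum_{i\ \mathrm{typical}}|Y_i-y_{h(i)}|^2\le(v+C\beta)n.$$
At least $(1-2\beta)n$ nodes are typical and not trapped, and each contributes at least $v-\beta$. At most $C\beta n/\tau$ of them can contribute more than $v+\tau$. All the others satisfy $|c_{g(i)}-y_{h(i)}|^2<2\tau$.

Finally, for $k\neq k'$ and small $\tau$, the volume bound gives
$$\mathbb P(|c_k-c_{k'}|^2\le8\tau)\le(4e\tau/\mu)^{r/2}\le K^{-2}.$$
So only $o_P(K)$ centers have another center this close. Apart from $C\beta n/\tau$ nodes, $h(i)$ therefore determines $g(i)$. Lemma A.2(b) completes the proof. ∎

**Proof of Theorem 4.1(a) for $\gamma>1$.** Fix $\delta>0$, and take $\beta$ from Lemma A.6. Split the $r$ columns of $U$ into blocks of sizes between $r_0$ and $2r_0$. Call a block $U_1$ with $r_1$ columns *good* if
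$$\|(I-\Pi_h)U_1\|_F^2\ge(v+\beta/2)r_1\quad\text{whenever }\operatorname{acc}(h)<1-\delta.$$
Since $r_0=o(K)$, Theorem 3.2 and Lemma A.6 show that each block is good with probability $1-o(1)$, uniformly over the blocks. By Markov's inequality, the good blocks contain all but $o_P(r)$ columns.

W.h.p., every $h$ with $\operatorname{acc}(h)<1-\delta$ thus satisfies $\|(I-\Pi_h)U\|_F^2\ge(v+\beta/3)r$. On the other hand, Lemma 3.1 gives $\|(I-\Pi_g)U\|_F^2=\{v+o_P(1)\}r$. By Lemma A.2(a), replacing $U$ by $\zeta\bar U$ changes these norms by $O_P(1)=o_P(\sqrt r)$. Hence no such $h$ minimizes the $k$-means criterion. ∎

**Proof of Theorem 4.1(b) for $\gamma>1$.** We may assume $r=\lfloor(1-\varepsilon)r_*\rfloor$. Fix $\delta\in(0,1/2)$ and a small $\tau>0$.

For a set $S$ of size $\lfloor\delta n\rfloor$, put $T=V\setminus S$. Let $I_T$ be the coordinate projector, and let $\Pi_T$ project onto the span of the vectors $\mathbf 1_{V_k\cap T}$. Let $\mathcal E_T$ be the event
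$$n\|(I_T-\Pi_T)U\|_F^2\le(v+\tau)|T|r,\qquad n\|I_TU\|_F^2\ge(1-\tau)|T|r.$$
In (3.5), both $\sum_i\big|\|Y_i\|^2-r\big|$ and $\sum_i\big|\|\xi_i\|^2-vr\big|$ are $o_P(nr)$. By the coupling in Theorem 3.2, all the events $\mathcal E_T$ therefore hold simultaneously w.h.p.

Next we bound $\mathbb P_0(\mathcal E_T)$ for fixed labels on $T$. The factor $(\Xi'\Xi)^{1/2}$ in (3.1) is independent of $U$ and satisfies (A.1). Hence $\mathbb P_0(\mathcal E_T)$ is at most twice the probability that a standard Gaussian matrix $Z$ satisfies
$$\|(I_T-\Pi_T)Z\|_F^2\le(v+2\tau)|T|r,\qquad\|\Pi_TZ\|_F^2\ge(\mu-4\tau)|T|r.$$
These are independent chi-square variables, with $(1-o(1))|T|r$ and $o(|T|r)$ degrees of freedom. Since $\kappa(v)+\mu/2=\log\gamma$, Chernoff's bound gives
$$\mathbb P_0(\mathcal E_T)\le\exp\{-|T|r(\log\gamma-C\tau)\}.$$

If $\operatorname{acc}(\hat g)\ge\delta$, then $g=\rho\circ\hat g$ on some such $S$, for some permutation $\rho$. By (3.4), we may replace the law of $U$ by $\mathbb P_0$, at the cost of an additive term $o(1)$ and a factor $e^{nr(\log\gamma+\tau)}$. We may also replace $g$ by independent uniform labels, at the cost of a factor $e^n$.

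After these replacements, $g|_S$ is independent of $\hat g$ and $\mathcal E_T$ jointly. A union bound over $S$ and $\rho$ gives
$$\mathbb P\{\operatorname{acc}(\hat g)\ge\delta\}\le o(1)+(2e)^nK!\,\exp\{-|S|(\log K-r\log\gamma)+C\tau nr\}.$$
Here $\log K-r\log\gamma\ge\varepsilon\log K$ and $(2e)^nK!=e^{o(n\log K)}$. The right side tends to zero when $\tau$ is small enough. ∎
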